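# ESTIMATE FUNCTIONS OF ALGEBRAIC RATES OF CONVERGENCE ARE ALGEBRAIC OR HYPERTRANSCENDENTAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nondiscrete induction bounds the error of an iterative process by the estimate function $s$ of a rate of convergence $\omega$. We prove that if $\omega$ is algebraic near zero, then near zero $s$ is either a rational function of finitely many iterates of $\omega$ or a solution of no algebraic differential equation. Superlinear, linear and sublinear rates are all covered. The underlying result on the equation $y-y\circ\omega=b$ extends a theorem of Di Vizio, Fernandes and Mishna from rational to algebraic data, and to multipliers of modulus different from one. We list the rational rates whose estimate function is differentially algebraic. We also solve with equality, in the quadratically convergent case, the inequalities of Argyros and Hilout that define a rate for Newton's method with Lipschitz constant $L$ and center-Lipschitz constant $L_0$. The solution is hypertranscendental whenever $0<L_0<L$.

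*Keywords:* nondiscrete mathematical induction, rate of convergence, estimate function, Newton's method, hypertranscendence, algebraic correspondence

*MSC 2020:* 65J15, 39B12, 12H05, 12H10

## 1. Introduction

Let $F$ be a Fréchet-differentiable operator between Banach spaces. A solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

is usually computed as the limit of an iterative process, such as Newton's method (NM)

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n). \tag{1.2}$$

The method of nondiscrete induction, due to Pták and developed with Potra [15]–[17], gives bounds

$$\|x_{n+1}-x_n\|\le\omega^{(n)}(r_0),\qquad \|x^\star-x_n\|\le s(\omega^{(n)}(r_0)). \tag{1.3}$$

Here $\omega^{(n)}$ is the $n$-th iterate of a function $\omega$, the *rate of convergence*. The *estimate function* $s$ satisfies

$$s(r)=\sum_{n\ge0}\omega^{(n)}(r),\qquad s(r)=r+s(\omega(r)). \tag{1.4}$$

For (NM) under the Kantorovich hypothesis both functions are explicit:

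$$\omega(r)=\frac{r^2}{2\sqrt{r^2+a^2}},\qquad s(r)=r+\sqrt{r^2+a^2}-a. \tag{1.5}$$

Argyros and Hilout [2] brought the center-Lipschitz constant $L_0$ into this theory, alongside the Lipschitz constant $L$. They point out that $s$ can seldom be computed, and they work with two rates, (1.5) and $\omega(r)=\delta r$. In both cases $\omega$ and $s$ are algebraic. This raises the question whether logarithms, quadratures or special functions would make further algebraic rates summable.

A function is *differentially algebraic* if it satisfies a nontrivial polynomial differential equation $P(r,y,y',y'',\dots)=0$. Otherwise it is *hypertranscendental*. The first class contains the elementary, hypergeometric, elliptic and modular functions. It is closed under arithmetic operations, integration, composition and inversion, so it is a very wide interpretation of "closed form". We obtain the following results, all for $r$ near zero.

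▷ The estimate function of an algebraic rate is either a rational function of $r,\omega(r),\dots,\omega^{(m)}(r)$ for some $m$, or hypertranscendental (Theorem 4.2).

▷ The rational rates with a differentially algebraic estimate function form one explicit two-parameter family (Corollary 4.4).

▷ The quadratic rates that satisfy the inequalities of [2, Remark 3.4] with equality are given by the Green function of the polynomial $w^2-2L_0/L$. For $0<L_0\le L$ they are differentially algebraic only if $L_0=L$ (Theorem 4.5).

We now describe earlier work. Equation (1.4) is a case of

$$y-y\circ\omega=b. \tag{1.6}$$

Hypertranscendence results for (1.6) go back to Hölder [10] for $\omega(x)=x+1$ and Moore [14] for $\omega(x)=x^d$. Ishizaki [11] treated $\omega(x)=qx$. A general theory for these three substitutions is in [1], [9].

The closest result is that of Di Vizio, Fernandes and Mishna [7]. Suppose that $\omega$ and $b$ are rational, $\omega(0)=0$, $\omega'(0)$ is zero or a root of unity, and no iterate of $\omega$ is the identity. They prove that a Laurent series satisfying (1.6) is then rational or hypertranscendental. These hypotheses exclude the rate (1.5) for $a>0$. They also exclude every rate with $0<\omega'(0)<1$ and every sublinear rate.

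For the equations of Schröder, Böttcher and Abel of a rational map, see Ritt [18], Becker and Bergweiler [3], Casale [4] and the survey [8]. Di Vizio and Fernandes [6, Theorem 5.1] give a necessary condition for Schröder's function of an algebraic $\omega$ to be differentially algebraic.

An algebraic $\omega$ is a branch of a correspondence, and its iterates need not live on any one curve. So the usual counting of poles is not directly available. There are also new phenomena: for Landen's transformation, the analogue of our dichotomy for infinite products is false (Remark 3.5).

We first use Lie's bound on the dimension of Lie algebras of vector fields on a line, an idea that also underlies [4]. It leaves three exceptional classes of $\omega$. We treat them by Galois descent, by the Hodge decomposition and the Jacobian of a curve, and, for sublinear rates, by an equivariant harmonic map.

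Section 2 contains definitions and lemmas. Equation (1.6) is analysed in Section 3. The main theorems are proved in Section 4, and examples follow in Section 5.

## 2. Nondiscrete mathematical induction and algebraic rates

**Definition 2.1.** Let $\mathscr T=(0,r_1)$ with $r_1\le\infty$. A map $\omega\colon\mathscr T\to\mathscr T$ is a *rate of convergence* [16] if the series in (1.4) converges on $\mathscr T$. We call it *algebraic* if, for all small $r>0$, it is continuous and satisfies $P(r,\omega(r))=0$ for a fixed nonzero polynomial $P$.

Most of the work is done with formal series. Let $\mathbb S$ be the field of sums

$$f=\sum_{\gamma\in\mathbb Q}f_\gamma(\ell)\,r^\gamma,\qquad f_\gamma\in\mathbb C(\ell),$$

with only finitely many nonzero terms below any given exponent. The symbol $\ell$ stands for $\log r$, so $\ell'=1/r$. The least exponent of $f$ is $\operatorname{ord}f$. We call $f$ *free of logarithms* if all $f_\gamma$ are constants. Note that $f'=0$ only for $f\in\mathbb C$.

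Let $\mathbb K\subset\mathbb S$ be the field of elements algebraic over $\mathbb C(r)$. By Puiseux's theorem it is algebraically closed, and its elements converge near $0$.

In Sections 2 and 3 we fix

$$\omega=\varrho\,r^\alpha(1+\varepsilon)\in\mathbb K,\qquad \varrho\in\mathbb C^*,\quad\operatorname{ord}\varepsilon>0,$$

of one of the following types:

- (T1) $\alpha>1$;
- (T2) $\alpha=1$ and $|\varrho|\ne1$;
- (T3) $\alpha=\varrho=1$ and $\varepsilon=-\kappa r^\beta+\cdots$ with $\kappa\neq0$.

Fix a value of $\log\varrho$, real if $\varrho>0$. Substitution of $\omega$ for $r$, and of $\alpha\ell+\log\varrho+\log(1+\varepsilon)$ for $\ell$, defines a field endomorphism $\sigma$ of $\mathbb S$. It restricts to an automorphism of $\mathbb K$, and $(\sigma f)'=\omega'\sigma(f')$.

On forms we put $\sigma(f\,dr)=\omega'\sigma(f)\,dr$. *Invariant* always means fixed by $\sigma$. The form $f\,dr$ is *algebraic* if $f\in\mathbb K$, and *exact* if $f=h'$ with $h\in\mathbb K$.

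**Lemma 2.2.** *Let $f\in\mathbb S\setminus\mathbb C$ and $\sigma f=qf$ with $q\in\mathbb C$. Then $|q|\ne1$, and $\omega$ is not of type* (T3). *In particular, the invariant elements of $\mathbb S$ are the constants.*

*Proof.* Let $c(\ell)r^\gamma$ be the leading term of $f$, and let $c(\ell)$ grow like $\ell^k$ at infinity. The leading term of $\sigma f$ is $\varrho^\gamma c(\alpha\ell+\log\varrho)r^{\alpha\gamma}$. Hence $(\alpha-1)\gamma=0$ and $q=\varrho^\gamma\alpha^k$. If $|q|=1$, or if the type is (T3), it follows that $q=1$. So it suffices to exclude $q=1$.

Let $q=1$. For (T1) and (T2) we get $\gamma=0$. Moreover $c$ is unchanged by an affine map of infinite order, so it is constant. For (T3), the coefficient of $r^{\gamma+\beta}$ in $\sigma f-f$ is $-\kappa(\gamma c+dc/d\ell)$, so again $\gamma=0$ and $c$ is constant. Now $f-c$ is a nonzero invariant element of positive order, which the same argument excludes. □

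**Lemma 2.3.** *There is $\xi\in\mathbb S^*$ with $\sigma\xi=\omega'\xi$. The invariant forms are the constant multiples of $dr/\xi$, and the derivation $\partial=\xi\,d/dr$ commutes with $\sigma$. Moreover:*

(a) *for* (T1) *and* (T2), $\operatorname{ord}(1/\xi)=-1$;

(b) *for* (T3), *$1/\xi=t'$, where $\sigma t=t+1$ and $t=r^{-\beta}/(\beta\kappa)+\cdots$ is a Puiseux series plus a constant multiple of $\ell$.*

*Proof.* Put $e=\log(1+\varepsilon)$. For (T1), the element

$$v=\ell+\frac{\log\varrho}{\alpha-1}+\sum_{n\ge0}\alpha^{-n-1}\sigma^ne$$

satisfies $\sigma v=\alpha v$, and we take $\xi=v/v'$. For the other two types we have, for $\gamma\neq 0$,

$$\begin{aligned}&\text{(T2):}&&(1-\sigma)r^\gamma=(1-\varrho^\gamma)r^\gamma+\cdots,\\ &\text{(T3):}&&(1-\sigma)r^\gamma=\kappa\gamma r^{\gamma+\beta}+\cdots,\qquad(1-\sigma)\ell=\kappa r^\beta+\cdots.\end{aligned} \tag{2.1}$$

For (T2), solve $u-\sigma u=e$ term by term with $\operatorname{ord}u>0$, and take $1/\xi=(\ell+u)'$. For (T3), solve $\sigma t-t=1$ term by term. The other assertions follow from Lemma 2.2 and the chain rule. □

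We write

$$\mathbb E=\mathbb K(\xi,\xi',\xi'',\dots),\qquad\nu=\operatorname{trdeg}(\mathbb E/\mathbb K). \tag{2.2}$$

We shall use Kähler differentials of subfields $N\subset\mathbb S$ with $\sigma N\subset N$. On them $\sigma$ acts by $\sigma(x\,\mathbf dz)=\sigma x\,\mathbf d\sigma z$. They have the following property:

$$\text{invariant differentials dependent over }N\text{ are dependent over }\mathbb C. \tag{2.3}$$

To see this, take a shortest relation with one coefficient equal to $1$, apply $\sigma$, subtract, and use Lemma 2.2.

The next lemma is standard in difference algebra; see [9], [12].

**Lemma 2.4.** *Let $\mathbb C\subset E\subset\mathbb S$ be a field with $\sigma E\subset E$. Let $z_1,\dots,z_k\in\mathbb S$ satisfy $\sigma z_j-z_j\in E$. If they are algebraically dependent over $E$, then a nontrivial $\mathbb C$-linear combination of them lies in $E$.*

*Proof.* The differentials $\mathbf dz_j$ of $E(z_1,\dots,z_k)$ over $E$ are invariant and dependent. By (2.3), a nontrivial combination $z=\sum c_jz_j$ has $\mathbf dz=0$, so it is algebraic over $E$.

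Let $\sigma z=z+e$, and let $P=X^m-mpX^{m-1}+\cdots$ be the minimal polynomial of $z$. The polynomial $P^\sigma(X+e)$ is monic of degree $m$ and vanishes at $z$, so it equals $P$. Hence $\sigma p=p+e$, and $z-p\in\mathbb C$. □

Next we pass to curves. Choose a finite extension $\mathbb F\subset\mathbb K$ of $\mathbb C(r)$ containing $\omega$ and the finitely many algebraic functions under discussion. Let $M$ and $Z$ be the compact Riemann surfaces with function fields $\mathbb F$ and $\mathbb F\cdot\sigma\mathbb F$. The inclusion and $\sigma$ define maps

$$p_1,p_2\colon Z\to M$$

of degrees $d_1,d_2$. For a form $\eta$ on $M$, the forms $\eta$ and $\sigma\eta$ are $p_1^*\eta$ and $p_2^*\eta$ on $Z$. The valuation $\operatorname{ord}$ defines a point $o\in M$.

The residue divisor $\operatorname{Res}\eta$ has complex coefficients and degree zero, and it commutes with pull-back. For related arguments on invariant line bundles and forms of correspondences, see [13].

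**Lemma 2.5.** (a) *No nonzero holomorphic form on $M$ is invariant.*

(b) *Let $w\in\mathbb F^*$. Suppose that a complex divisor $D$ of degree zero on $M$ satisfies $p_2^*D-p_1^*D=p_1^*\operatorname{div}w$. Then $w=q\,\sigma f/f$ for some $f\in\mathbb K^*$ and $q\in\mathbb C^*$. If $w=1$ and $D\ne0$, then $f$ can be taken nonconstant.*

*Proof.* (a) By Lemma 2.3, a nonzero invariant form has a pole at $o$.

(b) The conditions on $D$ are linear equations with integer coefficients. So we may take $D$ rational, and still nonzero in the last case.

By (a), the homomorphism $p_2^*-p_1^*\colon\operatorname{Pic}^0M\to\operatorname{Pic}^0Z$ has injective differential, so its kernel is finite. The class of an integral multiple of $D$ lies in this kernel. Hence $mD=\operatorname{div}f_0$ for some $m\ge1$ and $f_0\in\mathbb F^*$. The functions $\sigma f_0/f_0$ and $w^m$ have the same divisor on $Z$. Take for $f$ an $m$-th root of $f_0$. □

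**Lemma 2.6.** *Let $\eta$ be a meromorphic form on $M$ that is not exact, and let $\sigma\eta-\lambda\eta$ be exact for some $\lambda\in\mathbb C$. Then*

$$d_2/d_1\in\{|\lambda|,|\lambda|^2\}.$$

*If $\lambda=1$, there is a nonconstant $x\in\mathbb K$ with $\sigma x=qx$ for some $q\in\mathbb C^*$, and $\nu=0$.*

*Proof.* Suppose that $D=\operatorname{Res}\eta\ne0$. Then $p_2^*D=\lambda p_1^*D$. Summing the absolute values of the coefficients gives $d_2=|\lambda|d_1$. If $\lambda=1$, Lemma 2.5(b) gives $x$. Then $dx/x$ is invariant, so $\xi\in\mathbb K$.

If $D=0$, then $\eta$ has a nonzero class in $H^1(M,\mathbb C)$. Pull-back respects the Hodge decomposition. So some nonzero holomorphic form $\theta$ satisfies $p_2^*\theta=\mu p_1^*\theta$ with $\mu\in\{\lambda,\bar\lambda\}$. Comparing $L^2$ norms gives $d_2=|\lambda|^2d_1$. By Lemma 2.5(a), $\lambda\ne1$ in this case. □

**Lemma 2.7.** *Suppose that a complex divisor $D$ of degree zero satisfies*

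$$p_2^*D-p_1^*D=p_1^*\operatorname{div}\omega'. \tag{2.4}$$

*Then $\nu\le1$. If $\nu=1$, there is $v\in\mathbb S\setminus\mathbb K$ with*

$$v'\in\mathbb K,\qquad\sigma v=qv,\qquad|q|\ne1,\qquad \xi v'/v\in\mathbb C^*. \tag{2.5}$$

*Proof.* Write $\omega'=q\,\sigma f/f$ by Lemma 2.5, and put $v=\xi/f$. Then $\sigma v=qv$. So $\partial v/v$ is a constant $c$, and $v'=c/f\in\mathbb K$. Thus $\mathbb E=\mathbb K(v)$. If $\nu=1$, then $v\notin\mathbb K$, so $c\ne0$, and $|q|\ne1$ by Lemma 2.2. □

Condition (2.4) holds with $D=\operatorname{Res}\eta$ whenever $\eta$ is algebraic and $\sigma\eta-\eta-d\omega'/\omega'$ is exact. Note also that

$$\sigma(d\xi/\xi)-d\xi/\xi=d\omega'/\omega'. \tag{2.6}$$

## 3. Solving the functional equation

In this section $y\in\mathbb S$ is differentially algebraic and

$$y-\sigma y=b\in\mathbb K. \tag{3.1}$$

The choice $y=0$ is allowed, so the statements about $\nu$ hold for every $\omega$ of type (T1)–(T3). Our first aim is to show that

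$$y'=h'+c/\xi\qquad\text{for some }h\in\mathbb K,\ c\in\mathbb C. \tag{3.2}$$

**Proposition 3.1.** *We have $\nu\in\{0,1,2,\infty\}$. Moreover:*

(a) *if $\nu=1$, then $(\xi'+c)/\xi\in\mathbb K$ for some $c\in\mathbb C$;*

(b) *if $\nu=2$, then $y'=g+c/\xi+\tilde c\,\xi'/\xi$ with $g\in\mathbb K$ and $c,\tilde c\in\mathbb C$;*

(c) *if $\nu=\infty$, then $y'\in\mathbb K$.*

*Proof. Step 1: invariant differentials.* The field $N=\mathbb E(y,y',\dots)$ is stable under $\sigma$ and $\partial$. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$. The Lie derivative

$$\mathscr L(x\,\mathbf dz)=\partial x\,\mathbf dz+x\,\mathbf d\partial z$$

commutes with $\sigma$. Since $\mathbf df=f'\,\mathbf dr$ for $f\in\mathbb K$, the differentials

$$\theta_0=\mathbf dr/\xi,\qquad\eta_0=\mathbf dy-y'\,\mathbf dr,\qquad\theta_j=\mathscr L^j\theta_0,\qquad\eta_j=\mathscr L^j\eta_0$$

are invariant. Direct computation gives, modulo $N\,\mathbf dr$,

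$$\theta_1\equiv-\xi\,\mathbf d(1/\xi),\qquad\theta_2\equiv\xi\,\mathbf d(\xi'/\xi),\qquad\eta_1\equiv\xi\,\mathbf d(y'). \tag{3.3}$$

The $N$-span of the $\theta_j$ is the smallest $\mathscr L$-stable subspace containing $\mathbf dr$. Since $\mathbb E=\mathbb K(\partial r,\partial^2r,\dots)$, this is the span of $\mathbf d\mathbb E$, which has dimension $n=\nu+1$. So the $\theta_j$ with $j<n$ are independent. By (2.3), the other $\theta_j$ are their combinations with constant coefficients.

In the same way, the $\theta_j$ and $\eta_j$ together span $\Omega$. If $\Omega_0$ denotes their $\mathbb C$-span, then $\Omega=N\otimes_{\mathbb C}\Omega_0$.

*Step 2: a Lie algebra.* Let $\mathfrak h$ be the Lie algebra of $\mathbb C$-derivations of $N$ that commute with $\sigma$. A derivation belongs to $\mathfrak h$ exactly when it takes constant values on $\Omega_0$. Thus $\mathfrak h$ is the full dual of $\Omega_0$. It contains $\partial$, and $\theta_0(\partial)=1$.

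Put $\mathscr AD=[D,\partial]$. For $\vartheta\in\Omega_0$ and $D\in\mathfrak h$ we have $(\mathscr L\vartheta)(D)=\vartheta(\mathscr AD)$.

Given $D,\tilde D\in\mathfrak h$, write $D=\theta_0(D)\partial+D_0$, and likewise for $\tilde D$. Both $D_0$ and $\tilde D_0$ annihilate $r$ and send $y$ to a constant. Hence $\theta_0$ and $\eta_0$ vanish on $[D_0,\tilde D_0]$. Therefore, for $\vartheta=\theta$ and for $\vartheta=\eta$,

$$\vartheta_0([D,\tilde D])=\theta_0(\tilde D)\vartheta_1(D)-\theta_0(D)\vartheta_1(\tilde D). \tag{3.4}$$

Define elements of $\mathbb C[[T]]$ by

$$f_D=\sum_j\theta_j(D)\frac{T^j}{j!},\qquad g_D=\sum_j\eta_j(D)\frac{T^j}{j!}.$$

The map $e^{T\mathscr A}$ preserves brackets. Applying (3.4) to $e^{T\mathscr A}D$ and $e^{T\mathscr A}\tilde D$ gives

$$f_{[D,\tilde D]}=f_{\tilde D}\dot f_D-f_D\dot f_{\tilde D},\qquad g_{[D,\tilde D]}=f_{\tilde D}\dot g_D-f_D\dot g_{\tilde D}, \tag{3.5}$$

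where the dot means $d/dT$.

*Step 3: the values of $\nu$.* The orders of vanishing of the nonzero $f_D$ are exactly the integers $0\le j<n$. If $4\le n<\infty$, elements of orders $n-2$ and $n-1$ produce by (3.5) an element of order $2n-4\ge n$. This is impossible, so $\nu\in\{0,1,2,\infty\}$.

If $\nu=1$, then $\theta_2=c_0\theta_0+c\,\theta_1$. By (3.3), $\mathbf d((\xi'+c)/\xi)\in N\,\mathbf dr$. So $(\xi'+c)/\xi$ is algebraic over $\mathbb C(r)$, which proves (a).

*Step 4: the case $\nu\ge2$.* The space $W=\{g_D:f_D=0\}$ has finite dimension, because $N$ has finite transcendence degree over $\mathbb E$. Choose $\tilde D$ such that $f_{\tilde D}$ has order $2$. By (3.5), $W$ is stable under $g\mapsto f_{\tilde D}\dot g$. Starting from a nonconstant $g$, this map produces nonzero elements of unbounded order. Hence $W\subset\mathbb C$.

It follows that $\eta_1(D)=0$ whenever all $\theta_j(D)$ vanish. So $\eta_1$ is a $\mathbb C$-linear combination of the $\theta_j$. For $\nu=2$ only $\theta_0,\theta_1,\theta_2$ are needed, and (3.3) gives (b).

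For $\nu=\infty$ we conclude that $y'$ is algebraic over $\mathbb E$. If $y'\notin\mathbb K$, the exchange property makes $\xi$ differentially algebraic over $\mathbb K(y',y'',\dots)$. Then $\xi$ is differentially algebraic over $\mathbb K$, which contradicts $\nu=\infty$. This proves (c). □

**Proposition 3.2.** *If $\nu\ge1$, then* (3.2) *holds, with $c=0$ when $\nu=\infty$.*

*Proof.* We first show that

$$y'=g+c/\xi,\qquad g\in\mathbb K,\ c\in\mathbb C. \tag{3.6}$$

For $\nu=\infty$ this holds with $c=0$ by Proposition 3.1(c).

For $\nu=2$, Proposition 3.1(b) and (2.6) give

$$db=(1-\sigma)(g\,dr)-\tilde c\,d\omega'/\omega'.$$

If $\tilde c\ne0$, the residue divisor of $-g\,dr/\tilde c$ satisfies (2.4). This contradicts Lemma 2.7, so (3.6) holds.

Let $\nu=1$. By Proposition 3.1(a) and (2.6), the residue divisor of $(\xi'+c)\,dr/\xi$ satisfies (2.4). Take $v$ as in (2.5). The derivation $d/dv=(v')^{-1}d/dr$ preserves $\mathbb K$. Put $y_j=d^jy/dv^j$ and $b_j=d^jb/dv^j$. Then

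$$y_j-q^j\sigma y_j=b_j,\qquad(1-\sigma)(v^jy_j)=v^jb_j.$$

By Lemma 2.4 there are $k\ge1$ and constants $c_j$, with $c_k=1$, such that

$$R=\sum_{j=1}^kc_jv^jy_j\in\mathbb K(v).$$

Expand $R=\sum R_iv^i$ in $\mathbb K((1/v))$. Comparing the coefficients of $v^k$ in $R-\sigma R=\sum c_jv^jb_j$ gives $R_k-q^k\sigma R_k=b_k$. So $v^k(y_k-R_k)$ is invariant, and $y_k\in\mathbb K+\mathbb Cv^{-k}$.

We now lower the index. Suppose that $y_{j+1}=g+cv^{-j-1}$ with $j\ge1$ and $g\in\mathbb K$. Put $u=y_j+cv^{-j}/j$. Then $du=g\,dv$ is algebraic, and $u-q^j\sigma u=b_j$.

Suppose that $du$ is not exact. Apply Lemma 2.6, on one surface $M$, to $du$ with $\lambda=q^{-j}$ and to $dv$ with $\lambda=q$. Since $|q|\ne1$, the ratio $d_2/d_1$ would be both greater and smaller than $1$. Hence $u\in\mathbb K$, and $y_j\in\mathbb K+\mathbb Cv^{-j}$. On reaching $j=1$ we obtain (3.6).

In all three cases, (3.6) gives $(1-\sigma)(g\,dr)=db$. Since $\nu\ne0$, Lemma 2.6 with $\lambda=1$ shows that $g\,dr$ is exact. □

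**Proposition 3.3.** *If $\nu=0$, then* (3.2) *holds.*

*Proof.* The invariant form $dr/\xi$ is algebraic. Either it is exact or Lemma 2.6 applies to it. So, after scaling $\xi$, there is a nonconstant $x\in\mathbb K$ with

$$\sigma x=x+1,\quad\partial=\frac d{dx},\qquad\text{or}\qquad\sigma x=qx,\quad|q|\ne1,\quad\partial=x\frac d{dx}.$$

Apply Lemma 2.4 to the elements $\partial^jy$. It gives a nonzero operator $\Lambda\in\mathbb C[\partial]$ with $g=\Lambda y\in\mathbb K$. Then $g-\sigma g=\Lambda b$.

*Step 1: descent to rational functions.* The group $G=\operatorname{Gal}(\mathbb K/\mathbb C(x))$ commutes with $\partial$ and is normalized by $\sigma$. The class of $g$ in $\mathbb K/\Lambda\mathbb K$ is invariant. So its stabilizer $G_0\subset G$, which is open, is normalized by $\sigma$.

The fixed field of $G_0$ is therefore a finite extension of $\mathbb C(x)$ that $\sigma$ maps onto itself. Its branch points form a finite invariant set. They lie in $\{\infty\}$ in the first case, and in $\{0,\infty\}$ in the second. Hence the fixed field lies in $\mathbb C(x_1)$, where $x_1=x$ or $x_1=x^{1/m}$, respectively. In the second case we take $m$ divisible by the denominators of the rational roots of $\Lambda$.

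Averaging $g$ over its $G_0$-orbit gives $g=\Lambda h_0+g_0$, with $h_0\in\mathbb K$ and $g_0\in\mathbb C(x_1)$. Then $b_0=b-(1-\sigma)h_0$ satisfies

$$\Lambda b_0=g_0-\sigma g_0\in\mathbb C(x_1).$$

The algebraic solutions of $\Lambda f=0$ are polynomials in $x$ in the first case. In the second case they are combinations of the powers $x^\lambda$, where $\lambda$ is a rational root of $\Lambda$. So they lie in $\mathbb C(x_1)$. The function $b_0$ differs from the mean of its conjugates over $\mathbb C(x_1)$ by such a solution. Hence $b_0\in\mathbb C(x_1)$.

*Step 2: poles.* This is the classical argument. Call a point of the $x_1$-sphere *moving* if $\sigma$ does not fix it. Moving points have infinite orbits. Subtracting an element of $(1-\sigma)\mathbb C(x_1)$ from $b_0$, we obtain $b_1$ with at most one pole in each moving orbit. We still have $\Lambda b_1=g_1-\sigma g_1$ for a rational function $g_1$.

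The function $\Lambda b_1$ has the same moving poles as $b_1$. In each moving orbit, $g_1-\sigma g_1$ has either no pole or at least two, as the first and last poles of $g_1$ show. So $b_1$ has no moving poles.

Thus $b_1$ is a polynomial in $x$, or a Laurent polynomial in $x_1$, respectively. In both cases $b_1\in\mathbb C+(1-\sigma)\mathbb C(x_1)$. It follows that $(1-\sigma)(y-h)$ is constant for some $h\in\mathbb K$. Then $(y-h)'\,dr$ is invariant, which is (3.2). □

For type (T3) we must also control the term $c/\xi$. We use the following known result, in which $\mathrm{PSL}_2(\mathbb C)$ acts on hyperbolic space $\mathbb H^3$ and on its boundary $\mathbb P^1$.

**(H)** *Let $\Sigma$ be a compact Riemann surface with finitely many points removed. Let $\rho\colon\pi_1(\Sigma)\to\mathrm{PSL}_2(\mathbb C)$ have no finite orbit on $\mathbb P^1$. Suppose that $\rho$ sends the loops around the punctures to elliptic, parabolic or trivial elements. Then there is exactly one $\rho$-equivariant harmonic map $\widetilde\Sigma\to\mathbb H^3$ with finite energy over $\Sigma$.*

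The condition at the punctures provides an equivariant map of finite energy, and existence is then Corlette's theorem [5]. Uniqueness comes from the convexity argument of Schoen and Yau [20]. See [19] for the setting of punctured surfaces.

**Proposition 3.4.** *Let $\omega$ be of type* (T3). *Then either $t\in\mathbb K$ or $\nu=\infty$.*

*Proof.* If $\nu=0$, Lemmas 2.2 and 2.6 show that $dt$ is exact, so $t\in\mathbb K$. If $\nu=1$, the proof of Proposition 3.2 gives $v$ as in (2.5), which Lemma 2.2 forbids. We assume $\nu=2$ and derive a contradiction.

*Step 1: an invariant projective connection.* Let $\{\cdot\,,r\}$ denote the Schwarzian derivative, and put

$$u=\xi^2\{t,r\}=\tfrac12\xi'^2-\xi\xi''.$$

From $\sigma t=t+1$ we get $u-\sigma u=\xi^2\{\omega,r\}$.

The elements $\xi,\xi'$ are algebraically independent over $\mathbb K$, and $\sigma\xi'=\xi'+\xi\omega''/\omega'$. Since $u$ is algebraic over $\mathbb K(\xi,\xi')$, Lemma 2.4 shows that it lies in this field. Define $\mathbb K$-derivations of the field by

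$$D_1\xi=0,\quad D_1\xi'=1,\qquad D_2\xi=\xi,\quad D_2\xi'=\xi'.$$

They commute with $\sigma$. So $D_1u$ and $D_2u-2u$ are invariant, hence constant. The first fact gives $u=\mu\xi'+R$ with $\mu\in\mathbb C$ and $R\in\mathbb K(\xi)$. The second then gives $\mu=0$ and $R=Q\xi^2-c$, with $Q\in\mathbb K$ and $c\in\mathbb C$. Thus

$$Q=\{t,r\}+c\,t'^2,\qquad Q=\omega'^2\sigma Q+\{\omega,r\}. \tag{3.7}$$

Take $\mathbb F\ni Q$. In a local coordinate $z$ on $M$, put $Q_z=Q\,(dr/dz)^2+\{r,z\}$. This defines a meromorphic projective connection on $M$. By (3.7), its pull-backs under $p_1$ and $p_2$ coincide.

*Step 2: its singularities.* Let $z$ be centered at $x\in M$. If $Q_z$ has a pole of order $2+2m>2$, put $A(x)=m$. Otherwise write

$$Q_z=\frac{1-\vartheta^2}{2z^2}+O(1/z),$$

and put $A(x)=|\vartheta|$. Call $x$ *bad* in the first case, and also in the second case if $\vartheta\notin\mathbb R$. There are finitely many bad points, and $A>0$ at each of them. Also $A=1$ outside a finite set.

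Pull-back under a map of local degree $e$ multiplies $A$ by $e$. It preserves both the bad points and their complement.

For real $\mu$, let $A_\mu=\mu A$ at the bad points and $A_\mu=A$ elsewhere. Put $B_\mu=\sum_x(A_\mu(x)-1)\,x$. Let $e_i$ be the local degree of $p_i$, and $\mathscr R_i$ its ramification divisor. The coefficient of $\zeta\in Z$ in $p_i^*B_\mu+\mathscr R_i$ is $e_i(\zeta)A_\mu(p_i\zeta)-1$, which does not depend on $i$. Since $\omega'=p_2^*dr/p_1^*dr$, we get

$$p_1^*\operatorname{div}\omega'=(p_2^*-p_1^*)\operatorname{div}(dr)+\mathscr R_2-\mathscr R_1=(p_2^*-p_1^*)(\operatorname{div}(dr)-B_\mu).$$

If a bad point existed, we could choose $\mu$ so that $\operatorname{div}(dr)-B_\mu$ has degree zero. This would contradict Lemma 2.7. Hence all singularities are regular, and all local monodromies are elliptic, parabolic or trivial.

At $o$ this gives $\operatorname{ord}Q\ge-2$. We have $\operatorname{ord}\{t,r\}\ge-2$ and $\operatorname{ord}t'^2=-2-2\beta$, so $c=0$ in (3.7). Thus $(t')^{-1/2}$ and $t\,(t')^{-1/2}$ are formal solutions of

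$$\psi''+\tfrac12Q\psi=0$$

at a regular singular point, and so they converge.

Let $\Sigma$ be $M$ with $o$ and the singular points removed. Then $t$ continues to a developing map $\widetilde\Sigma\to\mathbb P^1$. Let $\rho$ be its monodromy.

*Step 3: $\rho$ has no finite orbit on $\mathbb P^1$.* Put $V_\infty=t''/t'$, and $V_k=t''/t'-2t'/(t-k)$ for $k\in\mathbb C$. Each $V_k$ equals $-2\psi'/\psi$ for a solution $\psi$. If $k$ has a finite orbit, then $V_k$ has finitely many branches. As the singularities are regular, $V_k\in\mathbb K$.

For $k=\infty$ this gives $\xi'/\xi\in\mathbb K$, contrary to $\nu=2$. For finite $k$, the identity $V_{k-1}=\omega'\sigma V_k+\omega''/\omega'$ gives

$$\frac{t-k+2}{t-k}=\frac{V_k-V_{k-1}}{V_{k-1}-V_{k-2}}\in\mathbb K.$$

So $t\in\mathbb K$, again a contradiction.

*Step 4: the harmonic map.* Let $\Phi$ be the map given by (H). Let $U$ be the isometry of $\mathbb H^3$ that extends $t\mapsto t+1$. Put $Z_0=p_1^{-1}\Sigma\cap p_2^{-1}\Sigma$. Since $\sigma t=t+1$, the maps $p_i$ have lifts $\tilde p_i\colon\widetilde Z_0\to\widetilde\Sigma$ with

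$$t\circ\tilde p_2=t\circ\tilde p_1+1.$$

The maps $\Phi\circ\tilde p_1$ and $U^{-1}\circ\Phi\circ\tilde p_2$ are harmonic and have finite energy over $Z_0$. Both are equivariant for the monodromy of $t\circ\tilde p_1$. The image of this monodromy has finite index in that of $\rho$, so it has no finite orbit. By (H), the two maps are equal.

We have $t\sim r^{-\beta}/(\beta\kappa)$ in sectors. So for large $R$ a branch of $t^{-1}$ embeds the half-strip

$$\Pi=\{\operatorname{Re}t>R,\ |\operatorname{Im}t|<1\}$$

in $\Sigma$, and there $\omega$ acts as $t\mapsto t+1$. On $\Pi$ we obtain $\Phi(t+1)=U\Phi(t)$.

The energy of $\Phi$ is therefore the same on all the successive pieces of $\Pi$ of length one. Their total energy is finite, so $\Phi$ is constant on $\Pi$. Its value is fixed by $U$. But the parabolic isometry $U$ fixes no point of $\mathbb H^3$. □

**Remark 3.5.** The additive form of (3.1) matters. Landen's transformation

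$$\omega(r)=\frac{1-\sqrt{1-r^2}}{1+\sqrt{1-r^2}}$$

is an algebraic rate. By Gauss's formula, $\prod_{n\ge1}(1+\omega^{(n)}(r))=2K(r)/\pi$, where $K$ is the complete elliptic integral. This product is transcendental and differentially algebraic.

## 4. Closed forms for estimate functions

**Theorem 4.1.** *Let $\omega\in\mathbb K$ be of type* (T1), (T2) *or* (T3). *Let $y\in\mathbb S$ be free of logarithms, and suppose that $b=y-y\circ\omega$ is algebraic. Then either $y$ is hypertranscendental, or $y$ is algebraic and lies in the field generated over $\mathbb C$ by the functions $\omega^{(n)}$ and $b\circ\omega^{(n)}$, $n\ge0$.*

*Proof.* Let $y$ be differentially algebraic. Propositions 3.2 and 3.3 give $(y-h)'=c/\xi$ with $h\in\mathbb K$.

The derivative of a series free of logarithms has no term in $r^{-1}$. So for (T1) and (T2), Lemma 2.3(a) forces $c=0$. For (T3), Proposition 3.4 leaves two cases. Either $\nu=\infty$ and $c=0$, or $1/\xi=t'$ with $t\in\mathbb K$. In every case $y\in\mathbb K$.

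The field in the statement contains $\omega^{(0)}=r$ and $b$, and it is stable under $\sigma$. By Lemma 2.4 it contains $y$. □

**Theorem 4.2.** *Let $\omega$ be an algebraic rate of convergence. Its estimate function $s$ is real analytic on some interval $(0,r_2)$, and there exactly one of the following holds:*

(i) *$s$ is a rational function of $r,\omega(r),\dots,\omega^{(m)}(r)$ for some $m$, and in particular is algebraic;*

(ii) *$s$ is hypertranscendental.*

*Proof.* Near $0$ the function $\omega$ is a convergent real Puiseux series. Its orbits tend to $0$. Hence $\omega(0+)=0$, and $\omega(r)<r$ for small $r$. So $\omega$ is of type (T1), of type (T2) with $0<\varrho<1$, or of type (T3) with $\kappa>0$.

For (T3), put $w=r^{-\beta}/(\beta\kappa)$. Then

$$w\circ\omega=w+1+o(1)\qquad(w\to\infty), \tag{4.1}$$

uniformly in sectors. So $\omega^{(n)}(r)\sim(\beta\kappa n)^{-1/\beta}$, and convergence of (1.4) forces $\beta<1$.

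There is $\hat s\in\mathbb S$, free of logarithms and of positive order, with $\hat s-\sigma\hat s=r$. For (T1) take $\sum_n\sigma^nr$. For the other types use (2.1).

We show that $\hat s$ is an asymptotic expansion of $s$ that can be differentiated. For $N\ge2$, let $s_N$ be the sum of the terms of $\hat s$ of order less than $N$. The algebraic function $e_N=r-(1-\sigma)s_N$ has order at least $N$. Since $s_N(0+)=0$, telescoping gives

$$s-s_N=\sum_{n\ge0}e_N\circ\omega^{(n)}. \tag{4.2}$$

For (T1) and (T2) there is $\delta<1$ such that $|\omega(r)|\le\delta|r|$ for small $|r|$ on the Riemann surface of the logarithm. There (4.2) is holomorphic and $O(|r|^N)$.

For (T3), by (4.1) the sector $|\arg(w-R)|<\pi/4$ is mapped into itself when $R$ is large. In it the $n$-th iterate of $w$ has modulus at least $(|w|+n)/2$. So (4.2) is holomorphic in this sector and $O(|r|^{N-\beta})$.

Thus $s$ is analytic for small $r>0$. Cauchy's estimate on discs of radius proportional to $r$ gives

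$$\frac{d^k}{dr^k}(s-s_N)=O(r^{N-1-k})\qquad(r\to0+)$$

for all $k$ and $N$. Hence every polynomial differential equation satisfied by $s$ is satisfied by $\hat s$.

If there is such an equation, Theorem 4.1 shows that $\hat s$ is a rational function of finitely many iterates of $\omega$. Then $\hat s$ converges, vanishes at $0$, and satisfies the functional equation in (1.4). Telescoping gives $\hat s=s$. □

**Remark 4.3.** In case (i), the numbers $u_n=s(\omega^{(n)}(r))$ satisfy $u_{n+1}=u_n-s^{-1}(u_n)$. This is (NM) for a scalar function $f$ with $f'/f=1/s^{-1}$. So an algebraic rate has a differentially algebraic estimate function only if it describes the steps of a scalar Newton process with algebraic $f'/f$.

**Corollary 4.4.** *Let the rate $\omega$ be a rational function near $0$. Its estimate function is differentially algebraic near $0$ if and only if*

$$\omega(r)=\frac{\lambda r(1-\lambda-\mu r)}{\lambda+\lambda\mu r+\mu^2r^2}, \tag{4.3}$$

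*where either $0<\lambda<1$ and $\mu\in\mathbb R$, or $\lambda=1$ and $\mu<0$. In that case $s(r)=r/(\lambda+\mu r)$.*

*Proof.* Let $s$ be differentially algebraic. By Theorem 4.2 it is rational. From $s\circ\omega=s-r$ we get

$$\deg s\cdot\deg\omega\le\deg s+1.$$

So $\deg s=1$ if $\deg\omega\ge2$.

A rational rate is not of type (T3), since that type requires $\beta<1$. Hence $\deg\omega=1$ means $\omega=\delta r/(1+cr)$ with $0<\delta<1$. If $c\ne0$, the orbit of $\infty$ is infinite, and $s-s\circ\omega=r$ has exactly one pole in it. This is impossible. So $c=0$ and $s=r/(1-\delta)$.

In both cases $s=r/(\lambda+\mu r)$, and $\omega=s^{-1}\circ(s-r)$ is (4.3). The restrictions on $\lambda$ and $\mu$ say that $\omega>0$ near $0$ and $\omega'(0)<1$. The converse follows by telescoping. □

We return to (NM). The system $S^\star_{AH}$ of [2, Remark 3.4] ties a rate $\omega$ to a function $g$ by the inequalities

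$$g(r)+r\le g(\omega(r)),\qquad\frac{Lr^2}{2\bigl(1-L_0(r+g(r))\bigr)}\le\omega(r).$$

The choice $g=s(r_0)-s$ gives equality in the first. With $A=1-L_0s(r_0)$, equality in the second reads

$$\omega(r)=\frac{Lr^2}{2\bigl(A+L_0(s(r)-r)\bigr)}. \tag{4.4}$$

The case $A>0$ is that of quadratic convergence.

Put $c=-2L_0/L$. For large $w$, let $w_0=w$ and $w_{n+1}=w_n^2+c$. The Green function of this polynomial is $G(w)=\lim2^{-n}\log w_n$. Its derivative is holomorphic near $\infty$, and

$$G'(w)=\lim_{n\to\infty}\frac{w_0\cdots w_{n-1}}{w_n}=\frac1w+O(w^{-3}),\qquad G'(w^2+c)=\frac{G'(w)}w. \tag{4.5}$$

**Theorem 4.5.** *Let $0<L_0\le L$ and $A>0$. Near $0$ there is exactly one rate $\omega$ that satisfies* (4.4) *together with its estimate function. It is given, for large $w>0$, by*

$$r=\frac{2A}LG'(w),\qquad\omega(r)=\frac rw,\qquad s(r)=r+\frac{Lrw-2A}{2L_0}. \tag{4.6}$$

*If $L_0=L$, this is the pair* (1.5) *with $a=A/L$. If $L_0<L$, both $\omega$ and $s$ are hypertranscendental.*

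*Proof.* Let (4.4) hold, and put $w(r)=r/\omega(r)$. Then

$$\tfrac12Lr\,w(r)=A+L_0s(\omega(r)). \tag{4.7}$$

So $w(r)\to\infty$ as $r\to0$, and the third formula in (4.6) holds. Writing (4.7) at $\omega(r)$ and using (1.4) gives $w(\omega(r))=w(r)^2+c$. Hence $\omega^{(n)}(r)=r/(w_0\cdots w_{n-1})$. By (4.7), $w_n\,\omega^{(n)}(r)\to2A/L$. Now (4.5) gives the first formula in (4.6). Since $G'$ is invertible near $\infty$, this proves uniqueness.

Conversely, define $w$, $\omega$ and $s$ by (4.6). By (4.5), $w(\omega(r))=w(r)^2+c$. It follows that $s(r)-s(\omega(r))=r$. Also $s(0+)=0$. So $s$ is the estimate function of $\omega$, and (4.4) holds.

For $c=-2$ we have $G'(w)=(w^2-4)^{-1/2}$, which gives (1.5).

Suppose that $\omega$ or $s$ is differentially algebraic. Then so are $w(r)$, its inverse, and the Böttcher function $e^G$. Becker and Bergweiler [3] proved that the Böttcher function of a polynomial at infinity is differentially algebraic only if the polynomial is conjugate to a monomial or, up to sign, to a Chebyshev polynomial. For $w^2+c$ this means $c\in\{0,-2\}$. Hence $L_0=L$. □

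## 5. Examples

**Example 5.1.** The rates $\omega(r)=\delta r+cr^2$, with $0<\delta<1$ and $c>0$, are typical of (NM) with an inexact derivative. For $\mu\ne0$ the numerator and denominator of (4.3) are coprime, so these rates are not of that form. By Corollary 4.4 their estimate functions are hypertranscendental. The multiplier $\delta$ lies outside the hypotheses of [7].

**Example 5.2.** Let $a,c>0$ and

$$\omega(r)=\frac{cr^2}{\sqrt{r^2+a^2}}.$$

We show that $s$ is hypertranscendental unless $c=1/2$. So the constant in (1.5) cannot be changed without losing every closed form.

Put $r_n=\omega^{(n)}(r)$, $x_n=a^2/r_n^2$ and $x=x_0$. Then $x_{n+1}=p(x_n)$, where $p(x)=x(1+x)/c^2$. The polynomials $x,1+x_0,1+x_1,\dots$ in $\mathbb C[x]$ are pairwise coprime, because $p(-1)=p(0)=0$.

Let $c\ne1/2$. Then $1+x_1$ has two simple roots. If $1+x_j$ has two simple roots, one of them is not the critical value of $p$. Its two preimages are simple roots of $1+x_{j+1}$. So none of these polynomials is a square. Since $x_n=c^{-2n}x\prod_{j<n}(1+x_j)$, the $x_n$ are independent modulo squares. Thus

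$$r_{m+1}\notin E_m:=\mathbb C(x,r_0,\dots,r_m)\qquad(m\ge-1).$$

Suppose that $s$ is differentially algebraic. By Theorem 4.2, $s\in E_m$ for some least $m$. We have $m\ge0$, since $s-\sigma s=r\notin\mathbb C(x)$. Write $s=u+vr_m$ with $u,v\in E_{m-1}$ and $v\ne0$. Then

$$r_{m+1}=\frac{s-r-\sigma u}{\sigma v}\in E_m,$$

a contradiction.

**Example 5.3.** The sublinear rate $\omega(r)=r/(1+\sqrt r)^2$ has

$$s(r)=\sum_{n\ge0}(r^{-1/2}+n)^{-2}=(\log\Gamma)''(r^{-1/2}).$$

This function has infinitely many poles, so it is not algebraic. For this rate, Theorem 4.2 reduces to Hölder's theorem on the Gamma function [10].

## Conclusion

For a rate of convergence that is algebraic near zero, differentially algebraic special functions give no new estimate functions. Either $s$ is rational in finitely many iterates of the rate, or it satisfies no algebraic differential equation. For (NM) with $0<L_0<L$, the quadratic rates that solve the inequalities of [2] with equality are given by (4.6) and are hypertranscendental.

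These results concern the form of the error bounds and do not enlarge the convergence domain of (NM). We decide which alternative of Theorem 4.2 holds for all rational rates and for the examples above. We do not give a procedure that decides it for every algebraic rate.
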